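# A Short Proof That the Self-Consistent Missing Mass Is Unique

Claude

*Autonomous unpublished manuscript*

## Abstract

The missing mass of a sample is the total probability of the labels it does not contain. The SENECA entropy estimator of McCabe & Huang (2026) estimates this quantity by solving a fixed-point equation, so it matters that the equation has exactly one solution. The existing proof of this fact treats two parameter ranges by different methods. We cover both with one derivative bound, obtained by dividing the equation by the probability of detecting an unobserved label and completing a square. The resulting range of uniqueness is strictly wider for every sample size above two. We also give a direct proof of SENECA's consistency, with almost sure convergence.

## 1 Introduction

Suppose we guess how much probability a sample has missed, and build a distribution around that guess. Does the distribution expect to miss the amount we guessed? Could two different guesses both pass this test? These questions underlie SENECA, a small-sample entropy estimator that McCabe & Huang (2026) apply to biodiversity measurement and to uncertainty quantification for language models.

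Their main theoretical result is that exactly one guess passes, provided the assumed number of unobserved labels is not too large. To our knowledge, theirs is the only previous proof. Its uniqueness portion takes six lemmas, including a second-derivative estimate and a three-variable logarithmic inequality. Neither is needed once the equation is suitably normalized.

**Our contributions.**

1. We prove **existence and uniqueness by a single monotonicity argument**, on a range containing those of Theorems 1 and 2 of McCabe & Huang (Theorem 1 and Corollary 1).
2. We prove **almost sure consistency** under the hypotheses of their Theorem 3, without an external result on entropy estimation (Theorem 2).
3. We show that **uniqueness can fail** beyond a constant multiple of our range (Proposition 1).

## 2 Background

**Entropy and missing mass.** Let $X^n$ consist of $n\ge2$ independent draws from a distribution $P=\langle p_u\mid u\in\mathcal X\rangle$, with entropy $\mathbb H(P)=-\sum_u p_u\log p_u$. Write $X^n_{\neq}$ for the set of observed labels and $\hat p_u$ for the empirical frequency of $u$. The expected missing mass is $\sum_u p_u(1-p_u)^n$.

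**Coverage-adjustment.** Chao & Shen (2003) shrink the empirical frequencies using the missing mass estimate of Good (1953). They then divide each entropy term by the estimated probability that its label appears in the sample, following Horvitz & Thompson (1952). Vu et al. (2007) prove that this estimator is consistent.

**Self-consistent missing mass.** Let the real number $\upsilon\ge1$ estimate the number of unobserved labels. Given $m\in[0,1]$, McCabe & Huang (2026) assign probability $q_u\triangleq(1-m)\hat p_u$ to each observed label and $m/\upsilon$ to each unobserved one. The formula for the expected missing mass becomes

$$
\mu(m)\triangleq\sum_{u\in X^n_{\neq}}q_u(1-q_u)^n+m\Big(1-\frac m\upsilon\Big)^n .
$$

Their estimate is a solution $m^*\in[0,1]$ of

$$
\mu(m)=m, \tag{1}
$$

and, with each $q_u$ evaluated at $m^*$,

$$
\mathrm{SENECA}(X^n,\upsilon)\triangleq-\sum_{u\in X^n_{\neq}}\frac{q_u\log q_u}{1-(1-q_u)^n}. \tag{2}
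$$

**The existing proof.** McCabe & Huang establish uniqueness for $1\le\upsilon\le n/2$ and, when $n\ge4$, for $n/2\le\upsilon\le B(n)$, where

$$
B(n)\triangleq\min\left(\frac{n(n-2)^2+n-2}{2n},\ \Big(\Big(\frac{n+1}{n-1}\Big)^{n-1}-e+1\Big)n\right).
$$

In the first range, they show that $\mu(m)-m$ is concave to the left of $\upsilon/(n+1)$ and decreasing to the right. In the second, they show that $\mu(m)/m$ decreases. Each range has an additional lemma for samples with only one label.

We keep two ideas from their Lemma 10: dividing before differentiating, and bounding an average over labels one term at a time. The rearrangement in Eq. 3 below appears in their Lemma 3, where it serves to prove consistency. The new steps are the choice of divisor and the use of its tangent line.

## 3 Uniqueness via the detection probability

A label of probability $m/\upsilon$ appears at least once in $n$ draws with probability

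$$
g(m)\triangleq1-\Big(1-\frac m\upsilon\Big)^n .
$$

Set $\gamma\triangleq g(1)\in(0,1]$. Eq. 1 can be written as

$$
\sum_{u\in X^n_{\neq}}q_u(1-q_u)^n=m\,g(m). \tag{3}
$$

Its solutions in $(0,1]$ are therefore the fixed points of

$$
T(m)\triangleq\sum_{u\in X^n_{\neq}}\hat p_u\,\frac{(1-m)(1-q_u)^n}{g(m)}. \tag{4}
$$

This form is useful because differentiating $(1-m)/g(m)$ produces the expression $g(m)+(1-m)g'(m)$. That is the height at $1$ of a tangent line to the concave function $g$, so it exceeds $\gamma$ for every $m<1$. What remains of the derivative is a quadratic in $1/g(m)$, which we bound by its maximum.

Define

$$
E(x)\triangleq\Big(1+\frac2x\Big)^x\ \ (x>0),\qquad E(0)\triangleq1,\qquad C(n)\triangleq1+\big(E(n-2)-1\big)n .
$$

The lemmas used below are proved in Appendix A.

**Theorem 1.** *For every integer $n\ge2$, every sample $X^n$, and every $\upsilon\in[1,C(n)]$, exactly one $m\in[0,1]$ satisfies Eq. 1.*

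*Proof.* By Lemma 1(iii), $1/\gamma\le1+(\upsilon-1)/n\le E(n-2)$. Lemma 2 then gives

$$
T'(m)<\frac1{\gamma E(n-2)}\le1\qquad(0<m<1).
$$

Hence $T(m)-m$ is continuous and strictly decreasing on $(0,1]$, and it equals $-1$ at $m=1$.

If at least two labels are observed, then $\mu(0)>0$. So $0$ is not a solution, and $T(m)\to\infty$ as $m\downarrow0$. Thus $T(m)-m$ vanishes exactly once.

If only one label is observed, then $0$ is a solution. By Lemma 1(i), $T(m)=(1-m)m^n/g(m)\le m^{n-1}/\gamma\to0$ as $m\downarrow0$. Thus $T(m)-m<0$ on $(0,1]$, and there is no other solution. ∎

**Corollary 1** (Theorems 1 and 2 of McCabe & Huang, 2026). *Eq. 1 has exactly one solution in $[0,1]$ when $n\ge2$ and $1\le\upsilon\le n/2$, and also when $n\ge4$ and $n/2\le\upsilon\le B(n)$.*

*Proof.* By Lemma 3, both ranges lie in $[1,C(n)]$. ∎

We turn to large samples. Our bound on $m^*$ shortens the argument of McCabe & Huang's Lemma 3. They finish by adapting an inequality of Vu et al. (2007), but on a finite support it is enough to take limits term by term.

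**Theorem 2.** *Fix $P$ with finite support $\mathcal X$, and let $X^n$ be the first $n$ terms of an IID sequence from $P$. Let $\upsilon$, which may depend on the sample, satisfy $1\le\upsilon\le f(n)$ with $f(n)=o(n^2)$. Then, for any choice of solutions $m^*\in[0,1]$ to Eq. 1, $\mathrm{SENECA}(X^n,\upsilon)\to\mathbb H(P)$ almost surely, and hence in probability.*

*Proof.* Since $\mu$ is continuous, $\mu(0)\ge0$, and $\mu(1)=1-\gamma<1$, a solution exists and every solution is less than $1$. So Eq. 2 is defined.

For $q\in[0,1]$ we have $nq(1-q)^n\le nq(1-q)^{n-1}\le1$, because the middle term is a binomial probability. Lemma 1(i), Eq. 3, and Lemma 1(iii) now give, in turn,

$$
(m^*)^2\le\frac{m^*g(m^*)}{\gamma}\le\frac{|\mathcal X|}{n\gamma}\le\frac{|\mathcal X|\,(n+f(n))}{n^2}\longrightarrow0 .
$$

By the strong law of large numbers, almost surely every $u\in\mathcal X$ is eventually observed and $q_u=(1-m^*)\hat p_u\to p_u>0$. On this event $(1-q_u)^n\to0$, so the finite sum in Eq. 2 tends to $\mathbb H(P)$. ∎

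## 4 Discussion

### 4.1 Conclusion

After division by the detection probability, uniqueness follows from a tangent line and a completed square. The same calculation applies to every $m$, every $\upsilon$, and every sample. It also permits larger values of $\upsilon$, as Table 1 shows.

**Table 1: Largest $\upsilon$ covered by each uniqueness guarantee.** Some entries are rounded.

| $n$ | 2 | 3 | 4 | 5 | 10 | 20 | $n\to\infty$ |
|---|---|---|---|---|---|---|---|
| McCabe & Huang (2026) | 1 | 1.5 | 2.25 | 4.8 | 32.4 | 99.6 | $\sim(e^2-e+1)n\approx5.67n$ |
| Theorem 1 | 1 | 7 | 13 | 19.1 | 50.6 | 114.2 | $\sim(e^2-1)n\approx6.39n$ |

### 4.2 Limitations and future work

We do not determine the exact threshold for uniqueness. Theorem 1 and Proposition 1 show that linear growth in $n$ is the correct order, but they leave a gap between the constants $6.39$ and $9.6$. Our bound on $T'$ is one-sided, so it does not establish convergence of fixed-point iteration, although it does justify bisection. We have not tested whether allowing larger $\upsilon$ improves entropy estimates in practice.

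## References

Anne Chao and Tsung-Jen Shen. Nonparametric estimation of Shannon's index of diversity when there are unseen species in sample. *Environmental and Ecological Statistics*, 10:429–443, 2003.

Irving J. Good. The population frequencies of species and the estimation of population parameters. *Biometrika*, 40(3–4):237–264, 1953.

Daniel G. Horvitz and Donovan J. Thompson. A generalization of sampling without replacement from a finite universe. *Journal of the American Statistical Association*, 47(260):663–685, 1952.

Lucas H. McCabe and H. Howie Huang. SENECA: Small-sample discrete entropy estimation via self-consistent missing mass. *arXiv preprint arXiv:2605.00668*, 2026.

Vincent Q. Vu, Bin Yu, and Robert E. Kass. Coverage-adjusted entropy estimation. *Statistics in Medicine*, 26(21):4039–4060, 2007.

## A Auxiliary results

### A.1 Results supporting uniqueness and consistency

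The following two lemmas hold for all integers $n\ge2$ and all $\upsilon\ge1$.

**Lemma 1.** *The detection probability satisfies:*

- *(i) $g(m)\ge\gamma m$ for $0\le m\le1$;*
- *(ii) $g(m)+(1-m)g'(m)>\gamma$ for $0<m<1$;*
- *(iii) $1/\gamma\le1+(\upsilon-1)/n$.*

*Proof.* The derivative $g'(m)=\frac n\upsilon(1-\frac m\upsilon)^{n-1}$ is strictly decreasing on $[0,1]$, so $g$ is strictly concave there. Since $g(0)=0$, (i) is the chord inequality and (ii) is the tangent inequality.

If $\upsilon=1$, then $\gamma=1$ and (iii) holds. Otherwise, Bernoulli's inequality gives

$$
\frac1{1-\gamma}=\Big(1+\frac1{\upsilon-1}\Big)^n\ge1+\frac n{\upsilon-1},
$$

which rearranges to (iii). ∎

**Lemma 2.** *For $0<m<1$, we have $T'(m)<\dfrac1{\gamma E(n-2)}$.*

*Proof.* The weights $\hat p_u$ in Eq. 4 sum to one, so it suffices to bound the derivative of each fraction. Fix $u$, and write $q=(1-m)\hat p_u\in(0,1)$ and $z=(1-q)/g(m)$. Then

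$$
\begin{aligned}
\frac d{dm}\,\frac{(1-m)(1-q)^n}{g}
&=\frac{nq(1-q)^{n-1}}{g}-\frac{\big(g+(1-m)g'\big)(1-q)^n}{g^2}\\[2pt]
&<(1-q)^{n-2}\big(nqz-\gamma z^2\big)\\[2pt]
&\le\frac1\gamma\Big(\frac{nq}2\Big)^2(1-q)^{n-2}\\[2pt]
&\le\frac1{\gamma E(n-2)}.
\end{aligned}
$$

The first inequality is Lemma 1(ii). The second is $(\gamma z-nq/2)^2\ge0$. The third holds because $q^2(1-q)^{n-2}$ is maximized on $[0,1]$ at $q=2/n$, including when $n=2$. ∎

### A.2 On the behavior of $C(n)$

We first check that our range contains the earlier ones.

**Lemma 3.** *We have $n/2\le C(n)$ for $n\ge2$, and $B(n)<C(n)$ for $n\ge4$.*

*Proof.* We have $C(2)=1$. For $n\ge3$, Bernoulli's inequality gives $E(n-2)\ge3$, so $C(n)\ge2n+1$. This proves the first claim. It also proves the second for $4\le n\le7$, where $B(n)<\frac{(n-2)^2+1}2\le2n+1$.

For $x\ge6$, the inequality $\log(1+2/x)\le2/x$ gives

$$
E'(x)=E(x)\Big(\log\Big(1+\frac2x\Big)-\frac2{x+2}\Big)\le\frac{4e^2}{x(x+2)}\le\frac{e^2}{12}<e-2 .
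$$

Hence, for $n\ge8$,

$$
B(n)\le\big(E(n-1)-e+1\big)n<\big(E(n-2)-1\big)n<C(n).\qquad∎
$$

The last result is not used above. It shows that $C(n)$ cannot be replaced by a function that grows faster than linearly.

**Proposition 1.** *Let $n$ be a sufficiently large multiple of $6$, let every observed label appear exactly six times, and let $\upsilon=9.6n$. Then Eq. 1 has at least three solutions in $(0,1)$.*

*Proof.* Here $\hat p_u=6/n$, so $\mu(m)-m$ converges pointwise, as $n\to\infty$, to

$$
D(m)=(1-m)e^{-6(1-m)}-m\big(1-e^{-m/9.6}\big).
$$

Clearly $D(0)>0>D(1)$. The bounds $x-\frac{x^2}2\le1-e^{-x}\le x-\frac{x^2}2+\frac{x^3}6$, valid for $x\ge0$, give

$$
1-e^{-5/96}>0.05>e^{-3}\qquad\text{and}\qquad2\big(1-e^{-5/72}\big)<0.135<e^{-2}.
$$

These imply $D(1/2)<0<D(2/3)$. For large $n$, the function $\mu(m)-m$ therefore alternates in sign at $0,\frac12,\frac23,1$, and the intermediate value theorem supplies three solutions. ∎
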